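# A Fixed Sample Order Can Grok Where Reshuffling Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Gning and Dohmatob (2026) computed the grokking plateau of gradient flow in a model with one bilinear core feature and $d$ linear nuisance features. We ask whether the plateau depends on the order in which stochastic gradient descent (SGD) visits the $n$ samples. In the limit $d/n\to\gamma=1-\rho<1$, we find the exact rate of core learning for the three standard orders, at every stable step size. Sampling with replacement gives the gradient-flow rate $\rho$, and reshuffling gains less than a factor of two. For a single shuffle reused in every epoch, the rate increases with the step size to the positive root of the Curie–Weiss equation $q=\tanh(q/\gamma)$, which is about $\sqrt{3\rho}$ near interpolation. A fixed order therefore halves the exponent with which the plateau diverges. With weight decay it can also change the outcome. On the same data and with the same hyperparameters, a fixed order groks to nearly perfect accuracy, while reshuffling, sampling with replacement and the global minimizer all stay near chance. Finally, we prove a speed limit for all sequences of permutations, including data-dependent ones, and show that a fixed order attains it near interpolation.

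## 1 Introduction

Grokking is the onset of generalization long after the training set has been fitted (Power et al., 2022). Most exact accounts of it concern gradient flow or full-batch descent. In the model of Gning and Dohmatob (2026), nuisance weights memorize the sample quickly, and a weak core feature of amplitude $\varepsilon$ is learned on the time scale $1/(\varepsilon\rho)$. The factor $\rho$ is the mean training residual that the nuisance weights cannot remove. This residual is the only force that makes the core grow.

A stochastic optimizer does not see the mean residual. It sees the residual of each sample at the moment when that sample is visited. This suggests a question: *can the order of the visits change the length of the plateau, or decide whether it ends?* We show that it can do both, even when the order carries no information about the data.

**Contributions.**

- *Exact rates for three orders.* Under sampling with replacement, reshuffling and a single shuffle, the core follows a logistic equation with three different explicit rates (Theorem 1).
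- *A different critical exponent.* Near interpolation, a fixed order shortens the plateau from order $\varepsilon^{-1}\rho^{-1}\log(1/\rho)$ to order $\varepsilon^{-1}\rho^{-1/2}\log(1/\rho)$. No step size achieves this for the other two orders (Section 4.3).
- *A separation in generalization.* For suitable weight decay, all three orders memorize and only the fixed order generalizes (Theorem 2).
- *A speed limit.* Near interpolation, no sequence of permutations learns the core asymptotically faster than a fixed one (Theorem 3).

## 2 A Minimal Setup for Order Effects

### 2.1 Data Distribution and Model

The data, model and objective are those of Gning and Dohmatob. The label $y$ is uniform on $\{\pm1\}$. The input is $(\varepsilon y,z)$, where $z\sim\mathcal N(0,I_d)$ is independent of $y$. The prediction is
$$f=uv\cdot\varepsilon y+z^\top w=\theta y+z^\top w,\qquad \theta:=\varepsilon uv .$$
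Given $n$ independent samples, put $x_i:=y_iz_i$. These are independent standard Gaussian vectors, and $X$ denotes the matrix with rows $x_i^\top$. The objective is
$$\frac1{2n}\sum_{i=1}^n(1-\theta-x_i^\top w)^2+\frac\lambda2\big(u^2+v^2+\|w\|^2\big).\tag{1}$$
The initialization is deterministic and balanced: $u_0=v_0$.

### 2.2 Three Sampling Orders

We run SGD with batch size one and constant step size $\eta$. Step $t$ uses sample $i_t$, and an epoch consists of $n$ steps.

- **With replacement (WR).** The indices $i_t$ are independent and uniform.
- **Random reshuffling (RR).** Each epoch uses a fresh uniform permutation.
- **Single shuffle (SS).** Every epoch uses the same permutation, fixed independently of the data.

One step lasts $\eta$ units of gradient-flow time, so an epoch lasts $\Delta:=\eta n$. We work in the limit
$$\boxed{\begin{gathered}n\to\infty,\quad d/n\to\gamma\in(0,1),\quad \varepsilon\to0,\quad \eta=\omega/d,\quad \lambda=\mu\varepsilon,\\ \omega\in(0,2),\ \ \mu\ge0,\ \ \theta_0\in(0,1)\ \text{ fixed},\qquad \|w_0\|=O(1).\end{gathered}}\tag{2}$$
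The signal $\varepsilon$ may vanish at any rate. We write $\rho:=1-\gamma$. The range $\omega<2$ is the stable range of the nuisance update.

### 2.3 Progress Metrics

Let $\theta^k$ and $w^k$ be the iterates after $k$ epochs. Let $\mathsf E$ denote expectation over the order, given the data. For SS no averaging takes place. The test accuracy is
$$\mathcal A_{\rm te}(k):=\mathsf E\,\Phi(\theta^k/\|w^k\|),$$
where $\Phi$ is the normal distribution function. The training accuracy $\mathcal A_{\rm tr}(k)$ is the $\mathsf E$-expected fraction of correctly classified samples. Averaging matters for statements about all times, since a random order eventually repeats one permutation for arbitrarily long.

For a target $p\in(1/2,1)$, the plateau length is
$$T_p:=\inf\{k\Delta:\ k\Delta\ge\varepsilon^{-1/2},\ \mathcal A_{\rm te}(k)\ge p\}.$$
The lower cutoff discards the initial transient. Limits in probability refer to the data.

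## 3 High-Level Overview of SGD Dynamics

### 3.1 Equations of Motion

The relation $u=v$ is preserved, and SGD becomes
$$r_t=1-\theta_t-x_{i_t}^\top w_t,\qquad w_{t+1}=(1-\eta\lambda)w_t+\eta r_tx_{i_t},\qquad \theta_{t+1}=\theta_t\big(1+\eta\varepsilon(r_t-\mu)\big)^2.\tag{3}$$
The core barely moves during an epoch. We will show that $w_t$ tracks $(1-\theta_t)W_t$, where $W_t$ is the steady state of the *frozen process*
$$R_t=1-x_{i_t}^\top W_t,\qquad W_{t+1}=W_t+\eta R_tx_{i_t}.\tag{4}$$
Two numbers then govern learning. The mean $q$ of $R_t$ over an epoch sets the speed of the core. The squared norm $V$ of $W_t$ sets how large the core must become.

### 3.2 Qualitative Insights: Forgetting Between Visits

The following heuristic explains the results and is not used in the proofs. Under WR, a sample is drawn independently of the past, so it shows a typical residual. Under SS, each step visits the sample that has gone longest without a visit, and hence has been forgotten the most.

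A visit changes a residual $R$ into about $(1-\omega)R$. Near interpolation, the residual drifts back to $R$ almost linearly over the next epoch. Its time average $(1-\omega/2)R$ should equal the least-squares residual, whose mean is $\rho$. This predicts $q\approx\rho/(1-\omega/2)$. The exact equation below has an additional term of size $q^2/3$, which cuts off the divergence at $\omega=2$ and produces the square root.

## 4 Main Results

### 4.1 Preliminaries

**Three rates.** With $\sigma:=\omega\rho/\gamma$, define
$$\boxed{q_{\rm WR}=\rho,\qquad q_{\rm RR}=1-\gamma\,\frac{1-e^{-\sigma}}{\sigma},\qquad 1-q_{\rm SS}=\frac{\omega q_{\rm SS}}{e^{\omega q_{\rm SS}/\gamma}-1}.}\tag{5}$$
The last equation is equivalent to
$$\Big(1-\frac\omega2\Big)q+\frac{\omega q}2\coth\frac{\omega q}{2\gamma}=1.\tag{6}$$
The left side increases strictly from $\gamma$ to $\infty$ on $q>0$, so there is a unique positive root. For all $\gamma$ and $\omega$,
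$$\rho=q_{\rm WR}<q_{\rm RR}<q_{\rm SS}<q_{\max}:=\frac{2\rho}{2-\omega},\qquad q_{\rm RR}<\Big(1+\frac\omega2\Big)\rho .\tag{7}$$

**Nuisance levels.** Set
$$V_{\rm WR}=\frac\gamma\rho+\frac{\omega\rho}{2-\omega},\qquad V_{\rm SS}=\frac{2}{(2-\omega)q_{\rm SS}}-1.\tag{8}$$
For RR we prove only that the level is asymptotically deterministic, bounded, and at least $\gamma/\rho$. This suffices for every comparison below.

**The reference ODE.** Given $(q,V)$, put $\beta:=\mu/q$, and let $\Theta$ solve
$$\Theta'=\Theta(1-\beta-\Theta),\qquad\Theta(0)=\theta_0 .$$
As in Gning and Dohmatob, $\Theta$ reaches a level $\delta\in(\theta_0,1-\beta)$ at time
$$H_\delta(\beta)=\frac1{1-\beta}\log\frac{(1-\beta-\theta_0)\,\delta}{\theta_0\,(1-\beta-\delta)} .$$
Finally, let $z_p:=\Phi^{-1}(p)$ and $\delta_p:=z_p\sqrt V/(1+z_p\sqrt V)$.

### 4.2 Delayed Generalization

**Theorem 1 (Informal).** *Assume (2), and fix one of the three orders. At time $k\Delta$ the core is close to $\Theta(2\varepsilon q\,k\Delta)$, and the nuisance norm is close to $(1-\Theta)\sqrt V$. Suppose that $\theta_0<\delta_p$, and let $\mu_c:=q/(1+z_p\sqrt V)$. If $\mu<\mu_c$, then*
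$$T_p\simeq\frac{H_{\delta_p}(\mu/q)}{2\varepsilon q}.\tag{9}$$
*If $\mu>\mu_c$, then $T_p=\infty$ with probability tending to one.*

The precise statements are Proposition 4 and Theorem 5 in Appendix A. The gradient-flow theorem of Gning and Dohmatob is (9) with $q=\rho$ and $V=\gamma/\rho$. Formulas (5) and (8) reduce to these values as $\omega\downarrow0$.

At the ratio $\gamma=0.9$ used in their experiments, (5) gives $(q_{\rm WR},q_{\rm RR},q_{\rm SS})\approx(0.100,\,0.148,\,0.193)$ for $\omega=1$, and $(0.100,\,0.184,\,0.436)$ for $\omega=1.8$.

**Sketch of proof.** An energy identity controls (4) for every index sequence. A bound on triangular parts of the Gram matrix makes every permutation a uniform contraction. Together these reduce (3) to the frozen process. We then compute $q$ by removing one sample, which gives a Volterra equation for RR and a periodic boundary condition for SS.

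### 4.3 What Does the Order Do Near Interpolation?

As $\omega\uparrow2$, the rate $q_{\rm SS}$ increases to the positive solution of
$$q=\tanh(q/\gamma).$$
This is the magnetization of the Curie–Weiss model at temperature $\gamma$. It behaves like $\sqrt{3\rho}$ as $\rho\downarrow0$. By (7), the other two rates stay below $2\rho$ at every step size.

To resolve the transition, take $2-\omega=2a\sqrt\rho$ with $a>0$ fixed, and let $\nu>0$ solve $a\nu+\nu^2/3=1$.

| Algorithm | Rate $q$ | Plateau $\varepsilon T_p$ at $\lambda=0$ | Critical decay $z_p\mu_c$ |
|---|---|---|---|
| Gradient flow (known) | $\rho$ | $\dfrac{\log(1/\rho)}{4\rho}$ | $\rho^{3/2}$ |
| With replacement | $\rho$ | $\dfrac{\log(1/\rho)}{4\rho}$ | $\rho^{3/2}$ |
| Reshuffling | $2\rho$ | at least $\dfrac{\log(1/\rho)}{8\rho}$ | at most $2\rho^{3/2}$ |
| Single shuffle | $\nu\sqrt\rho$ | $\dfrac{\log(1/\rho)}{4\nu\sqrt\rho}$ | $\sqrt{a\nu^3}\,\rho$ |

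**Table 1: Phase diagram near interpolation.** Entries are asymptotic equivalents as $\rho\downarrow0$, taken after the limit (2).

The faster run still memorizes first. By Theorem 5(A), its training error is $O(a^{-2})$ after a number of epochs that does not depend on $n$ or $\varepsilon$.

### 4.4 Grokking Can Require a Fixed Order

The last column of Table 1 leaves a window, $\rho^{3/2}\ll\mu\ll\rho$, in which the orders have different outcomes.

**Theorem 2 (Separation).** *For every $\alpha>0$ there are $\gamma\in(0,1)$, $\omega\in(0,2)$ and $\mu>0$ with the following property. Assume (2) with $\theta_0\le1/2$. Then there are positive constants $k_0,c,C$ such that, with probability tending to one:*

*(A) Under all three orders, $\mathcal A_{\rm tr}(k)\ge1-\alpha$ for all $k\ge k_0$.*

*(B) Under WR and RR, $\mathcal A_{\rm te}(k)\le\frac12+\alpha$ for all $k\ge k_0$. Every global minimizer of (1) also has test accuracy at most $\frac12+\alpha$.*

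*(C) Under SS, $\mathcal A_{\rm te}(k)\le\frac12+\alpha$ for $k_0\le k\le c/\varepsilon$, and $\mathcal A_{\rm te}(k)\ge1-\alpha$ for all $k\ge C/\varepsilon$.*

The fixed order thus reaches a predictor that exact minimization would miss. Forgetting amplifies the force on the core, while the opposing weight decay is unchanged.

### 4.5 Can a Designed Order Do Better?

**Theorem 3 (Speed limit).** *Assume (2), and fix $\delta\in(\theta_0,1)$. Let each epoch use an arbitrary permutation, which may depend on the data and the iterates. Let $T$ be the first time $k\Delta$ at which $\theta^k\ge\delta$. The following bounds hold uniformly over all such sequences of permutations.*

*(A) $\displaystyle T\ge(1-o_{\mathbb P}(1))\,\frac{H_\delta(0)}{2\varepsilon q_{\max}}$.*

*(B) If $T<\infty$ and the running loss $\mathcal L$ is the mean of $r_t^2$ up to time $T$, then*
$$2\varepsilon T\big(\sqrt{\rho\mathcal L}+o_{\mathbb P}(1)\big)\ge\log(\delta/\theta_0).$$

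We have $q_{\rm SS}/q_{\max}\to1$ whenever $\rho\downarrow0$ and $2-\omega\gg\sqrt\rho$. In that range, SS without weight decay attains (A), including the constant. Part (B) does not involve the step size. It shows that the exponent $1/2$ is optimal among runs with bounded running loss.

## 5 Related Work

**Solvable models of grokking.** The model, the logistic reduction and the function $H_\delta$ are due to Gning and Dohmatob (2026). They remark that their results extend to full-batch gradient descent, which is consistent with ours. Levi et al. (2023) study the divergence of the grokking time near interpolation for linear estimators. Neither work considers sample order.

**Sample order and grokking.** The closest observation is experimental. On modular addition with very sparse data, LeDoux (2026) reports 99.5% test accuracy with a fixed random order and 0.30% with a shuffled baseline. He attributes this to accidental structure in the order. A later study with denser data (arXiv:2612.13412) finds small order effects when every sample is visited in each epoch. To our knowledge, Theorem 2 is the first proof that reusing a permutation can decide whether grokking occurs. Its mechanism needs no structure in the order. We do not claim that it explains those experiments.

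**Implicit bias of shuffling.** Smith et al. (2021) derive a gradient-norm penalty for reshuffling at small step sizes. Applied formally here, it gives the factor $1+\omega/2$ that RR and SS share to first order in $\omega$. Beneventano (2023) shows that sampling without replacement adds a drift that can speed up the escape from saddles. Wu et al. (2023) prove that SS and RR reach different limits under batch normalization. Yun et al. (2021) ask when SS optimizes faster than RR, and Lu et al. (2022) design data-dependent permutations, which fall under Theorem 3.

**Multi-pass least squares.** The process (4) is essentially the relaxed Kaczmarz method on an inconsistent system, whose limit cycles are classical (Censor et al., 1983). Contraction through triangular truncation follows Oswald and Zhou (2015), and square-root gains from over-relaxation go back to Young (1954). The value $V_{\rm WR}$ belongs to the known theory of SGD with replacement (Paquette et al., 2021). Lok et al. (2024) analyze the mean iterate of RR. De Sa et al. (2026) solve resolvent equations for shuffle-once Kaczmarz in the proportional limit and obtain decay rates. Our trace identity (20) is of the same kind. It can also be read off from free multiplicative convolution (Bercovici and Voiculescu, 1992), and we do not claim it as new. These works study how a linear model converges. Our theorems concern the force that its steady state exerts on a slowly learned feature, and the consequences for generalization.

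## 6 Concluding Remarks

In this model the grokking plateau is set by the residual that a sample shows when it is visited. Gradient flow and sampling with replacement make this the least-squares residual. A fixed order can make it larger by an unbounded factor, which changes both the exponent of the delay and the range of weight decay in which grokking occurs.

**Limitations and future directions.** We treat batch size one and isotropic Gaussian nuisance features. The limit $\rho\downarrow0$ is taken after $n\to\infty$. We have no closed form for the nuisance level under RR, and Theorem 3 bounds the time to learn the core rather than $T_p$. The numbers in Section 4.2 are evaluations of (5), not simulations. A natural next question is how the gain decreases with the batch size.

---

# Appendix

## A Detailed Theorems on the Frozen Process and the Plateau Length

Assume (2), and fix one of the three orders, with rate $q$. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$, $\varepsilon$ or $k$. Constants $C_\gamma$ depend only on $\gamma$ and can be taken absolute for $\gamma\ge1/2$. For a residual sequence $R$, let $\bar R_k$ be its mean and $|R|_k$ its root mean square over epoch $k$, that is, over $kn\le t<(k+1)n$.

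**Proposition 4 (Frozen process).** *With probability tending to one, (4) has a solution that is stationary under shifts by one epoch. There are bounded deterministic numbers $V_n$ such that*
$$\mathsf E|\bar R_0-q|^2+\mathsf E\big|\,\|W_0\|-\sqrt{V_n}\,\big|^2\xrightarrow{\mathbb P}0,\qquad \mathsf E|R|_0^2\xrightarrow{\mathbb P}\frac{2q}{2-\omega}.$$
*For WR and SS, $V_n$ converges to the value in (8). For RR, $\liminf V_n\ge\gamma/\rho$.*

**Theorem 5 (SGD dynamics).** *Put $s_k:=2\varepsilon q\,k\Delta$ and $\theta^+:=\max(\theta_0,1-\beta)$. All terms $o_{\mathbb P}(1)$ below are uniform in $k\ge0$.*

***(A) Memorization.*** *We have $1-\mathcal A_{\rm tr}(k)\le C_\gamma\,q/(2-\omega)+Ce^{-ck}+o_{\mathbb P}(1)$.*

***(B) Core and nuisance.*** *For every $S<\infty$ and $m>\theta^+$,*
$$\sup_{s_k\le S}\mathsf E|\theta^k-\Theta(s_k)|\xrightarrow{\mathbb P}0,\qquad \sup_{k\ge0}\mathsf E(\theta^k-m)_+\xrightarrow{\mathbb P}0,$$
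$$\mathsf E\big|\,\|w^k\|-|1-\theta^k|\sqrt{V_n}\,\big|\le Ce^{-ck}+o_{\mathbb P}(1).$$

***(C) Plateau.*** *Suppose that $V_n\to V$, passing to a subsequence for RR, and that $\theta_0<\delta_p$. If $\beta<1-\delta_p$, then $2\varepsilon qT_p\to H_{\delta_p}(\beta)$ in probability. If $\beta>1-\delta_p$, then $\mathbb P(T_p=\infty)\to1$.*

***(D) Persistence.*** *Under SS with $\beta<1$, we have $\theta^k=\Theta(s_k)+o_{\mathbb P}(1)$ and $|r|_k^2\le2q/(2-\omega)+Ce^{-ck}+o_{\mathbb P}(1)$.*

## B Proofs of the Main Results

### B.1 Estimates That Hold for Every Order

**Sample estimates.** Condition each $x_i$ on the event $|\,\|x_i\|^2/d-1|\le d^{-1/3}$. This changes the law of the sample by $o(1)$ in total variation, so it suffices to work under the conditioned law. The $x_i$ remain independent and rotation invariant, and $\omega_i:=\eta\|x_i\|^2\to\omega$ uniformly. For large $n$, each matrix
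$$P_i:=I-\eta x_ix_i^\top$$
therefore has norm at most one.

Write $\overline{\rm tr}:=d^{-1}{\rm tr}$. The conditioned density is at most twice the Gaussian density. Hence, for a fixed vector $g$, a fixed matrix $A$ and every $m<\infty$,
$$\|g^\top x_i\|_{L^m}\le C_m\|g\|,\qquad \big\|\eta x_i^\top Ax_i-\omega\,\overline{\rm tr}A\big\|_{L^m}\le C_m\|A\|\,d^{-1/2}.\tag{10}$$

Let $B:=X^\top X/n$. Let $\hat w$ minimize $\|\mathbf 1-Xw\|$, and put $\hat r:=\mathbf 1-X\hat w$, so that $X^\top\hat r=0$. In probability,
$$\hat\rho:=\frac{\|\hat r\|^2}n=\frac{\mathbf 1^\top\hat r}n\to\rho,\qquad\|\hat w\|^2\to\frac\gamma\rho,\qquad\max_i|\eta x_i^\top B^{-1}x_i-\omega|\to0.\tag{11}$$
The first two limits are standard; see Gning and Dohmatob (2026, Appendix B.1). The third follows from a union bound, since each Gaussian leverage $x_i^\top B^{-1}x_i/n$ has law ${\rm Beta}(d/2,(n-d)/2)$.

**Lemma 6 (Energy).** *Take any index sequence, and let*
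$$R_t=h_t-x_{i_t}^\top W_t,\qquad W_{t+1}=W_t+\eta R_tx_{i_t}+p_t .$$
*If $p_t=0$, then*
$$\|W_{t+1}\|^2-\|W_t\|^2=2\eta h_tR_t-\eta(2-\omega_{i_t})R_t^2.\tag{12}$$
*In general, over one epoch,*
$$\max_t\|W_t\|+|R|_0\le C\Big(\|W_0\|+\max_t|h_t|+\sum_t\|p_t\|\Big).\tag{13}$$
*The bound remains valid if some steps are skipped and their residuals are counted as zero.*

*Proof.* For (12), expand the square and use $x_{i_t}^\top W_t=h_t-R_t$. The right side of (12) is at most $\eta(Ch_t^2-cR_t^2)$. Summing gives (13) when $p\equiv0$. By linearity, each $p_t$ adds a run with $h\equiv0$ started from $p_t$. ∎

**Lemma 7 (Contraction).** *There is an event $\mathcal G$, invariant under relabeling of the samples and of probability tending to one, on which the following hold. First, $cI\preceq B\preceq CI$. Second, let $j_1,\dots,j_m$ be any list of $m\ge n-1$ distinct indices, and put $L_{ab}:=\eta x_{j_a}^\top x_{j_b}\mathbf 1_{a>b}$. Then*
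$$\|L\|\le C_\gamma,\qquad\|P_{j_m}\cdots P_{j_1}\|\le1-c .$$

*Proof.* We use the following bound of Davidson and Szarek (2001). If $G$ is an $m\times d$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$ the square roots of all eigenvalues of $GG^\top$ lie within $\sqrt m+t$ of $\sqrt d$.

Applying it to transposes shows that $X$, and $X$ with any one row deleted, have all singular values in $[c\sqrt n,C\sqrt n]$ with probability tending to one.

Next apply it to every submatrix $X_I$ with $|I|=m$ rows, taking $t^2=4m\log(en/m)$. The total failure probability is at most $2\sum_{m\le n}(en/m)^{-m}\to0$. Hence, for all $I$,
$$\|\eta X_IX_I^\top-\omega\,{\rm Id}\|\le C_\gamma\sqrt{(|I|/n)\log(en/|I|)}.\tag{14}$$
Let $\mathcal G$ be the intersection of these events.

Write $L=\sum_\ell L_\ell$. An entry $(a,b)$ belongs to $L_\ell$ if the smallest dyadic interval containing $a$ and $b$ has length $2^\ell$. Then $L_\ell$ is block diagonal, and each block consists of an off-diagonal submatrix of a matrix in (14) with $|I|\le\min(2^\ell,n)$. Summing (14) over $\ell\le\lceil\log_2n\rceil$ gives $\|L\|\le C_\gamma$.

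Finally, run the list with $h\equiv0$. The residual vector satisfies $(I+L)R=-X_JW_0$, where $X_J$ contains the listed rows in order. Thus $\eta\|R\|^2\ge c\|W_0\|^2$, and (12) gives the contraction. ∎

**The stationary process.** Let $M_k$ be the product of the matrices $P_i$ used in epoch $k$. On $\mathcal G$, all three orders satisfy
$$\mathsf E\|M_kg\|^2\le(1-c)^2\|g\|^2\quad\text{for every fixed }g.\tag{15}$$
For RR and SS this is Lemma 7. For WR it follows by iterating $\mathsf E\|P_{i_t}g\|^2\le\|g\|^2-c\eta\,g^\top Bg$.

Extend the order to negative times, and start (4) from zero at epoch $-K$. By (13) and (15), the states and residuals converge in $L^2(\mathsf E)$ as $K\to\infty$. In epoch $0$, the error in the state and in the norm $|\cdot|_0$ is at most $Ce^{-cK}$. The limit is stationary under shifts by one epoch, and $\mathsf E\|W_t\|^2\le C$. For WR it is also stationary under shifts by one step. For SS it is a deterministic cycle.

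### B.2 Proof of Proposition 4

**Concentration.** Fix $K$, and consider the run started from zero at epoch $-K$. Let $F$ be either $\|W_0\|^2$ or $\bar R_0$ for this run. We claim that ${\rm Var}\,F=O_K(1/n)$, jointly over the data and the order.

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $F$ is a function of independent variables, and $F^{(a)}$ does not depend on the $a$-th variable, then ${\rm Var}\,F\le\sum_a\mathbb E(F-F^{(a)})^2$.

Let sample $i$ be visited at steps $t_1<\dots<t_m$. Primes refer to the run that skips these steps, and $M'_{s,t}$ is the product of its matrices strictly between steps $s$ and $t$. Then
$$W_t-W'_t=\eta\sum_{t_j<t}R_{t_j}M'_{t_j,t}\,x_i .\tag{16}$$
Since $|\eta x_i^\top M'_{s,t}x_i|\le2$, induction on the visits gives
$$\sum_j|R_{t_j}|\le3^m\max_j|1-x_i^\top W'_{t_j}| .$$
The primed run is independent of $x_i$, and (13) bounds it by $C_K$. The count $m$ is either $K+1$ or binomial with mean $K+1$. By (10), $\sum_j|R_{t_j}|$ therefore has bounded moments of every order.

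For both choices of $F$, (16) gives
$$F-F'=\eta\sum_jR_{t_j}\,g_j^\top x_i+O\Big(n^{-1}\big(1+\textstyle\sum_j|R_{t_j}|\big)^2\Big),$$
where the vectors $g_j$ do not depend on $x_i$ and have norm at most $C_K$. For the squared norm, $g_j=2M_{t_j,0}'^{\top}W_0'$ if $t_j<0$, and $g_j=0$ otherwise. For the mean residual, $g_j$ is the gradient of $F'$ with respect to the state just after step $t_j$, which is bounded by (13). Hence $\mathbb E(F-F')^2=O_K(n^{-2})$.

It remains to specify the independent variables.

- For SS they are the $x_i$.
- For RR, generate each permutation by sorting independent uniform times, and group $x_i$ with its own times.
- For WR they are the $x_i$ and the $i_t$. To handle $i_t$, compare with the run that skips step $t$ only. By the estimate above, both runs are within $O_K(1/n)$ in $L^2$ of the run that skips every visit to sample $i_t$.

In each case there are $O_K(n)$ variables, which proves the claim.

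Now let $K\to\infty$ after $n\to\infty$. We obtain bounded deterministic $q_n$ and $V_n$ such that the stationary process satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(|\bar R_0-q_n|^2+\big|\,\|W_0\|-\sqrt{V_n}\big|^2\Big)\Big]\to0.$$
Summing (12) over an epoch and using stationarity gives
$$2\,\mathsf E\bar R_0=(2-\omega+o(1))\,\mathsf E|R|_0^2.\tag{17}$$
It remains to identify $q_n$ and $V_n$.

**Sampling with replacement.** Put $Y_t:=W_t-\hat w$. The conditional mean of $R_tx_{i_t}$ given the past is $-BY_t$. Stationarity gives $\mathsf EY_t=0$, so $\mathsf ER_t=\hat\rho\to\rho$. Stationarity of $Y_t^\top B^{-1}Y_t$, together with (11) and (17), gives
$$2\,\mathsf E\|Y_t\|^2=\mathsf E\big[R_t^2\,\eta x_{i_t}^\top B^{-1}x_{i_t}\big]\to\frac{2\omega\rho}{2-\omega}.$$
Thus $\mathsf E\|W_t\|^2=\|\hat w\|^2+\mathsf E\|Y_t\|^2\to V_{\rm WR}$.

**Reshuffling.** Run one epoch from $\hat w$, visiting sample $i$ at an independent uniform time $U_i\in[0,1]$. Let $W(s)$ be the state at time $s$, and let $W^i(s)$ be the state when sample $i$ is skipped. Let $M_{\tau,s}$ and $M^i_{\tau,s}$ be the corresponding matrix products over $(\tau,s)$. Put $R_i(s):=1-x_i^\top W^i(s)$.

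None of $W^i$, $M^i$ and $R_i$ depends on $U_i$, and sample $i$ sees the residual $R_i(U_i)$. Define $\varphi(s)\in\mathbb R^n$ by $\varphi_i(s):=\mathsf ER_i(s)$. Then
$$\mathsf EW(s)=\hat w+\eta X^\top\!\int_0^s\varphi(\tau)\,d\tau.\tag{18}$$
Also $W(s)-W^i(s)=\mathbf 1_{U_i<s}\,\eta R_i(U_i)M^i_{U_i,s}x_i$. Therefore
$$\varphi_i(s)=1-x_i^\top\mathsf EW(s)+\int_0^s\mathsf E\big[R_i(\tau)\,\eta x_i^\top M^i_{\tau,s}x_i\big]\,d\tau .$$

Set $E_i(\tau,s):=\eta x_i^\top M^i_{\tau,s}x_i-\omega e^{-\Delta(s-\tau)}$. We claim that $\max_i\iint_{\tau<s}\mathsf EE_i^2\to0$ in probability. Split $E_i$ into two terms.

- The term $\eta x_i^\top M^i_{\tau,s}x_i-\omega\,\overline{\rm tr}M_{\tau,s}$ has fourth moment $O(n^{-2})$. This follows from (10), because $M^i$ is independent of $x_i$ and $|\overline{\rm tr}(M-M^i)|\le2/d$. A union bound over $i$ handles the maximum.
- The term $\omega(\overline{\rm tr}M_{\tau,s}-e^{-\Delta(s-\tau)})$ does not depend on $i$, and it tends to zero in $L^2$. Indeed, the number of factors is ${\rm Bin}(n,s-\tau)$. Given the times, the factors are independent with mean $(1-\eta+o(\eta))I$, and replacing one changes $\overline{\rm tr}M$ by at most $4/d$.

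By (13), $n^{-1}\sum_i\int_0^1\mathsf ER_i(\tau)^2d\tau\le C$ on $\mathcal G$. The Cauchy–Schwarz inequality and (18) now yield
$$\varphi(s)=\hat r-\eta XX^\top\!\int_0^s\varphi(\tau)\,d\tau+\omega\int_0^se^{-\Delta(s-\tau)}\varphi(\tau)\,d\tau+{\rm err}(s),\tag{19}$$
where $n^{-1}\int_0^1\|{\rm err}\|^2\to0$ in probability.

Since $X^\top\hat r=0$, the equation without the error term is solved by $\phi(s)\hat r$, where
$$\phi(s)=1+\omega\,\frac{1-e^{-(\Delta-\omega)s}}{\Delta-\omega}.$$
Here $\Delta-\omega\to\sigma$. As $\|\eta XX^\top\|\le C$, Gronwall's inequality gives $n^{-1}\int_0^1\|\varphi-\phi\hat r\|^2\to0$. By (18), $\|\mathsf EW(1)-\hat w\|\to0$. The expected mean residual of this epoch is
$$\frac1n\int_0^1\mathbf 1^\top\varphi\ \to\ \rho+\frac{\omega\rho}\sigma\Big(1-\frac{1-e^{-\sigma}}\sigma\Big)=q_{\rm RR}.$$

The expected end state of an epoch is an affine function of its initial state. By (15) this function is a contraction, and its fixed point is the stationary mean $\mathsf EW_0$. We have shown that it almost fixes $\hat w$, so $\|\mathsf EW_0-\hat w\|\to0$. The expected mean residual is also affine in the initial state, with bounded gradient by (13). Hence $\mathsf E\bar R_0\to q_{\rm RR}$. Finally, $\mathsf E\|W_0\|^2\ge\|\mathsf EW_0\|^2\to\gamma/\rho$.

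**Single shuffle: the trace identity.** Take the order $1,\dots,n$. Put
$$M:=P_n\cdots P_1,\qquad\Gamma_j:=\overline{\rm tr}\big[P_j\cdots P_1(I-M)^{-1}\big],\qquad\chi:=\Gamma_n=\Gamma_0-1 .$$
The traces are bounded on $\mathcal G$. If $\|N\|<1$ and $g=(I-N)g'$, then
$$g^\top N(I-N)^{-1}g+\tfrac12\|g\|^2=\tfrac12\big(\|g'\|^2-\|Ng'\|^2\big)\ge0 .$$
Taking $N=M$ gives $\chi\ge-1/2$. Thus $\hat q:=1/(1+\omega\chi)$ lies in $[c,C]$.

Fix $j$, and write
$$x=x_j,\quad A=P_{j-1}\cdots P_1,\quad A'=P_n\cdots P_{j+1},\quad Q=(I-A'A)^{-1},\quad N=AA'.$$
Note that $AQA'=N(I-N)^{-1}$. Let $\mathcal G_j$ be the event that $\|A'A\|\le1-c$ and $\|N\|\le1-c$. It contains $\mathcal G$ and is independent of $x$. Since $I-M=Q^{-1}+\eta A'xx^\top A$, the Sherman–Morrison formula gives
$$\Gamma_j-\Gamma_{j-1}=-\frac\eta d\,x^\top A(I-M)^{-1}x=-\frac1d\cdot\frac{\eta x^\top AQx}{1+\eta x^\top AQA'x}.$$
By the inequality above, the denominator is at least $1-\omega_j/2$.

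The matrix $(I-M)^{-1}-Q$ has rank at most one and bounded norm. Hence $\overline{\rm tr}(AQ)=\Gamma_{j-1}+O(1/n)$ and $\overline{\rm tr}(AQA')=\chi+O(1/n)$. By (10) with $m=4$ and a union bound,
$$\Gamma_j-\Gamma_{j-1}=-\eta\hat q\,\Gamma_{j-1}+o_{\mathbb P}(1/n)$$
uniformly in $j$. Iterating over one epoch gives
$$\chi=(1+\chi)\,e^{-\Delta\hat q}+o_{\mathbb P}(1).\tag{20}$$
Since $\omega\hat q\chi=1-\hat q$, this is the last equation of (5) up to $o_{\mathbb P}(1)$. Its positive root is unique and $\hat q\in[c,C]$, so $\hat q\to q:=q_{\rm SS}$.

**Single shuffle: the cycle.** The $n-1$ steps between two visits to sample $j$ form an affine map with linear part $N$. Its fixed point $W^{(j)}$ is independent of $x$ and bounded on $\mathcal G_j$. Let $W$ be the state of the full cycle just before the visit, and let $R^{(j)}=1-x^\top W$. Periodicity gives
$$W=W^{(j)}+\eta R^{(j)}N(I-N)^{-1}x,\qquad\text{so}\qquad R^{(j)}=\frac{1-x^\top W^{(j)}}{1+\eta x^\top AQA'x}.$$
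The reciprocal of the denominator is bounded and tends to $q$ in probability. By (10), both $R^{(j)}-q(1-x^\top W^{(j)})$ and $\|W-W^{(j)}\|$ tend to zero in $L^2$ on $\mathcal G$, uniformly in $j$.

By cyclic symmetry, $W$ has the law of $W_0$ on $\mathcal G$. Integrating over $x$ on $\mathcal G_j$, and using $\mathbb P(\mathcal G_j\setminus\mathcal G)\to0$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}R^{(j)}]=q+o(1),\qquad\mathbb E[\mathbf 1_{\mathcal G}(R^{(j)})^2]=q^2(1+V_n)+o(1).$$
Thus $q_n\to q$. By (17), $2q=(2-\omega)q^2(1+V_n)+o(1)$, which gives $V_n\to V_{\rm SS}$. ∎

### B.3 Unfreezing the Core

The next two lemmas hold for all large $n$ and every index sequence.

**Lemma 8 (Global bounds).** *For all $t$, we have $0<\theta_t\le C$ and $\|w_t\|^2\le C/\varepsilon$.*

*Proof.* If $\mu=0$, let $F(\psi):=e^\psi-1-\psi$. If $\mu>0$, use the same function for $\psi>0$ and set $F=0$ for $\psi\le0$. Define
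$$\Psi_t:=\varepsilon\|w_t\|^2+F(\log\theta_t).$$
Suppose that $\Psi_t\le\Lambda$. Then $\theta_t\le C_\Lambda$ and $|r_t|\le C_\Lambda\sqrt{d/\varepsilon}$. Hence $\kappa_t:=\eta\varepsilon(r_t-\mu)$ is $o(1)$, and $\log\theta_{t+1}-\log\theta_t=2\kappa_t+O(\kappa_t^2)$. Write $F'=F'(\log\theta_t)$. Expanding (3) gives
$$\frac{\Psi_{t+1}-\Psi_t}{\eta\varepsilon}\le-\mu\varepsilon\|w_t\|^2-2\mu F'+2r_t(1-\theta_t+F')-(2-\omega_{i_t})r_t^2+C_\Lambda\eta\varepsilon(r_t^2+\mu^2).$$

If $\mu=0$, then $1-\theta_t+F'=0$, and the right side is nonpositive for large $n$. If $\mu>0$, then $0\le1-\theta_t+F'\le1$ and $F\le F'$. For large $n$ the right side is then at most $C_1-\mu\Psi_t$, with $C_1$ independent of $\Lambda$.

Choose $\Lambda\ge\sup_n\Psi_0$, and also $\Lambda\ge C_1/\mu$ if $\mu>0$. Induction gives $\Psi_t\le\Lambda$ for all $t$. ∎

**Lemma 9 (One epoch).** *Let $b_k:=1+\|w^k\|$. During epoch $k$,*
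$$\max_t\|w_t\|+|r|_k\le Cb_k,\qquad\max_t|\theta_t-\theta^k|\le C\varepsilon b_k,$$
$$\theta^{k+1}=\theta^k\big[1+2\varepsilon\Delta(\bar r_k-\mu)+O(\varepsilon^2b_k^2)\big].\tag{21}$$
*Moreover, consider the run of Lemma 6 started from $w^k$, with the same indices, $h\equiv1-\theta^k$ and $p\equiv0$. Its states differ from the true ones by at most $C\varepsilon b_k$, and so do its residuals in the norm $|\cdot|_k$.*

*Proof.* Apply (13) with $h_t=1-\theta_t$ and $p_t=-\eta\lambda w_t$. The term $\sum\|p_t\|\le C\varepsilon\max\|w_t\|$ can be absorbed, which gives the first bound. Hence $\sum_t|\kappa_t|\le C\varepsilon b_k$, and this is $O(\sqrt\varepsilon)$ by Lemma 8. Expanding $\prod_t(1+\kappa_t)^2$ gives the statements on $\theta$. For the last claim, apply (13) to the difference of the two runs. ∎

### B.4 Proof of Theorem 5

**Nuisance tracking.** Work on $\mathcal G$, and drive the stationary frozen process with the same indices as SGD. Put $W^k:=W_{kn}$ and $\xi^k:=w^k-(1-\theta^k)W^k$. By linearity and Lemmas 8 and 9,
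$$\|\xi^{k+1}-M_k\xi^k\|\le C\varepsilon b_k(1+\|W^{k+1}\|)\le C\sqrt\varepsilon\,(1+\|W^{k+1}\|).$$
Given the data, $M_k$ is independent of $\xi^k$. So (15) gives
$$(\mathsf E\|\xi^k\|^2)^{1/2}\le Ce^{-ck}+C\sqrt\varepsilon,\qquad\mathsf Eb_k^2\le C.\tag{22}$$
With Proposition 4, this proves the nuisance estimate in (B). Lemmas 6 and 9 also give
$$|r-(1-\theta^k)R|_k\le C(\|\xi^k\|+\varepsilon b_k).\tag{23}$$

**The core equation.** Let $D(\theta):=q\theta(1-\beta-\theta)$. Combining (21)–(23) with Proposition 4 yields
$$\theta^{k+1}=\theta^k+2\varepsilon\Delta\,[D(\theta^k)+\zeta_k],\qquad\mathsf E|\zeta_k|\le Ce^{-ck}+o_{\mathbb P}(1).\tag{24}$$
The error is uniform in $k$, by stationarity. Since $D$ is Lipschitz on $[0,C]$, the discrete Gronwall inequality gives the first limit in (B).

For small $\varepsilon$, the map $\theta\mapsto\theta+2\varepsilon\Delta D(\theta)$ is increasing on $[0,C]$. If $\theta\ge m>\theta^+$, then $D(\theta)\le-qm(\theta-m)$. Therefore
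$$\mathsf E(\theta^{k+1}-m)_+\le(1-c\varepsilon)\,\mathsf E(\theta^k-m)_++C\varepsilon\,\mathsf E|\zeta_k|.$$
Iterating this inequality gives the second limit in (B).

**Plateau length.** By (B), uniformly over $\varepsilon^{-1/2}\le k\Delta\le S/\varepsilon$,
$$\mathcal A_{\rm te}(k)=\Phi\Big(\frac{\Theta(s_k)}{(1-\Theta(s_k))\sqrt V}\Big)+o_{\mathbb P}(1).$$
If $\beta<1-\delta_p$, the limiting curve increases strictly and crosses $p$ at $s=H_{\delta_p}(\beta)$. If $\beta>1-\delta_p$, then $\theta^+<\delta_p$, and (B) gives
$$\sup_{k\Delta\ge\varepsilon^{-1/2}}\mathcal A_{\rm te}(k)\le\Phi\Big(\frac{\theta^+}{(1-\theta^+)\sqrt V}\Big)+o_{\mathbb P}(1).$$
The first term on the right is smaller than $p$. This proves (C).

**Memorization.** A misclassified sample has residual at least one. When $\theta^k\le2$, the training error is therefore at most
$$\tfrac2n\|\mathbf 1-XW^k\|^2+C\|\xi^k\|^2 .$$
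By (B), the event $\theta^k>2$ has $\mathsf E$-probability $o_{\mathbb P}(1)$. For WR, the expectation of $n^{-1}\|\mathbf 1-XW^k\|^2$ equals $\mathsf E|R|_0^2$. For RR and SS, the vector $\mathbf 1-XW^k$, listed in the order of epoch $k$, equals $(I+L)R$. Lemma 7, Proposition 4 and (22) now give (A).

**Persistence.** Under SS, the bound on $\zeta_k$ in (24) holds without expectation. Take any small interval around $1-\beta$. By (B), $\theta^k$ lies in it at some fixed positive slow time, after which $\zeta_k=o_{\mathbb P}(1)$ uniformly. The drift $D$ points strictly inward at both endpoints, and the update map is increasing. So $\theta^k$ never leaves the interval. This proves the first claim of (D). The second follows from (22), (23) and Proposition 4. ∎

### B.5 Proof of the Rate Comparisons and of Theorem 2

**Inequalities (7).** The bounds $1-\sigma/2<(1-e^{-\sigma})/\sigma<1$ give $\rho<q_{\rm RR}<(1+\omega/2)\rho$.

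Put $s:=\omega q_{\rm SS}/\gamma$, so that $1-q_{\rm SS}=\gamma s/(e^s-1)$. The function $s/(e^s-1)$ decreases from $1$. Hence $q_{\rm SS}>\rho$ and $s>\sigma$. It follows that
$$\frac s{e^s-1}<\frac\sigma{e^\sigma-1}<\frac{1-e^{-\sigma}}\sigma,$$
where the last inequality is $\sigma<2\sinh(\sigma/2)$. Thus $q_{\rm SS}>q_{\rm RR}$. The second term of (6) exceeds $\gamma$, so $q_{\rm SS}<q_{\max}$.

**Expansions near interpolation.** The left side of (6) equals $q+\gamma s/(e^s-1)$ with $s=\omega q/\gamma$. It decreases in $\omega$, so $q_{\rm SS}$ increases in $\omega$. At $\omega=2$, equation (6) reads $q=\tanh(q/\gamma)$. In particular $q_{\rm SS}\to0$ as $\rho\downarrow0$, uniformly in $\omega$, and (6) becomes
$$\Big(1-\frac\omega2\Big)q+\frac{\omega^2q^2}{12\gamma}+O(q^4)=\rho .$$
If $2-\omega\gg\sqrt\rho$, this gives $q_{\rm SS}\sim q_{\max}$. If $2-\omega=2a\sqrt\rho$, it gives $q_{\rm SS}\sim\nu\sqrt\rho$ and $V_{\rm SS}\sim1/(a\nu\rho)$. Table 1 follows from Theorem 5(C) and the identity
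$$H_{\delta_p}(0)=\log\frac{(1-\theta_0)z_p\sqrt V}{\theta_0}.$$
For RR, apply this along subsequences and use $V\ge\gamma/\rho$.

**Proof of Theorem 2.** Choose
$$2-\omega=\rho^{1/3},\qquad\mu=\rho^{5/4},$$
with $\rho$ small and fixed. Then choose $k_0$ so large that the terms $Ce^{-ck}$ in Theorem 5 are negligible for $k\ge k_0$.

By (7), $q/(2-\omega)\le2\rho^{1/3}$ for all three orders. Theorem 5(A) gives part (A).

For WR and RR, $q<2\rho$, so $1-\theta^+\ge\rho^{1/4}/2$. Hence
$$\liminf_n\,(1-\theta^+)\sqrt{V_n}\ge\tfrac12\sqrt\gamma\,\rho^{-1/4}.$$
Theorem 5(B) bounds the test accuracy by $\frac12+O(\rho^{1/4})$ for all $k\ge k_0$.

Next, minimize (1) over $w$, and over $(u,v)$ at fixed $\theta$. Since $\lambda\to0$ and $B\succeq cI$, what remains is $\frac12(\rho+o_{\mathbb P}(1))(1-\theta)^2+\mu|\theta|$, and the optimal $w$ is $(1-\theta)(\hat w+o_{\mathbb P}(1))$. A global minimizer therefore has $\theta\to1-\rho^{1/4}$ and $\|w\|\to\sqrt\gamma\,\rho^{-1/4}$. This completes part (B).

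For SS, $q\sim2\rho^{2/3}$ and $V\sim1/\rho$ as $\rho\downarrow0$, so $\beta\sqrt V\sim\rho^{1/12}/2$. While $\Theta\le3/4$, the limiting accuracy is at most $\Phi(3/\sqrt V)$, which tends to $1/2$. As $s\to\infty$ it approaches $\Phi\big((1-\beta)/(\beta\sqrt V)\big)$, which tends to $1$. Theorem 5(B) and (D) give part (C). ∎

### B.6 Proof of Theorem 3

Work on $\mathcal G$, where Lemma 7 applies to all permutations at once. Lemmas 6, 7 and 9 give
$$\|w^{k+1}\|\le(1-c)\|w^k\|+C+C\varepsilon b_k .$$
So $\|w_t\|$ and $|r|_k$ are bounded for all time, uniformly over the permutations.

Consider $K$ consecutive epochs starting at epoch $k$. Let $\bar r$ and $\mathcal L$ be the means of $r_t$ and $r_t^2$ over this window. Summing the nuisance update gives
$$\Big\|\frac1{Kn}\sum_tr_tx_{i_t}\Big\|\le C\Big(\frac1K+\varepsilon\Big).$$
Now write $1=\hat r_i+x_i^\top\hat w$. Each sample occurs exactly $K$ times in the window, so the Cauchy–Schwarz inequality yields
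$$|\bar r|\le\sqrt{\hat\rho\,\mathcal L}+C(1/K+\varepsilon).\tag{25}$$

**Part (B).** Take the whole interval up to $T$ as the window. By (21), it contains at least $c/\varepsilon$ epochs, and
$$\log(\delta/\theta_0)\le2\varepsilon T(\bar r+C\varepsilon).$$
Inserting (25) proves the claim.

**Part (A).** Take $K=\lceil\varepsilon^{-1/2}\rceil$. The core changes by $O(\sqrt\varepsilon)$ in such a window. Sum (12) over the window with $h_t=1-\theta_t$; weight decay adds an error $O(\eta\varepsilon(1+r_t^2))$ per step. This gives
$$(2-\omega)\,\mathcal L=2(1-\theta^k)\,\bar r+o(1).$$
Together with (25), we obtain $\bar r^{\,2}\le q_{\max}(1-\theta^k)\,\bar r+o_{\mathbb P}(1)$. While $\theta^k\le1$, it follows that $\bar r\le q_{\max}(1-\theta^k)+o_{\mathbb P}(1)$. By (21) and $\mu\ge0$,
$$\theta^{k+K}\le\theta^k+2\varepsilon\Delta K\big[q_{\max}\theta^k(1-\theta^k)+o_{\mathbb P}(1)\big].$$
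The error is uniform in $k$ and in the permutations. The right side is an increasing function of $\theta^k$, and it is an Euler step of vanishing length for the logistic equation with rate $q_{\max}$. By comparison, the core cannot reach $\delta$ before time $(1-o_{\mathbb P}(1))H_\delta(0)/(2\varepsilon q_{\max})$. ∎
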